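# Unconstrained low-rank least squares for multi-response regression with incomplete outcomes: exact error and a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common first step in multi-response regression with incomplete outcomes is to fit a low-rank matrix to the observed responses by least squares, using a rank somewhat above the true one. Existing guarantees add an entrywise constraint that is dropped in practice. We determine when it can be dropped, for $n$ observations, $q\asymp n$ responses and a fixed sampling rate $\alpha$. If the noise variances are equal, the unconstrained estimator exists and attains the minimax rate, and we find its exact asymptotic error. If one response is noisier than the rest, there is a sharp threshold at variance ratio $1+\sqrt{q/((1-\alpha)n)}$. Below it the rate is optimal, and above it the error is larger by a power of $n$. Further noisy responses compound the loss, and ten of them can make the estimator inconsistent. The constrained estimator is nearly optimal in all these cases.

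## 1 Introduction

Studies with many responses seldom record all of them for every subject. When the responses are driven by a few latent factors, the gaps can be filled by a low-rank least squares fit to the recorded values. The procedure PEER of Dong, Li and Zheng (2021) starts from such a fit and then regresses each left singular vector on the predictors. Because the true rank is unknown, a slightly larger working rank is recommended.

The theory for PEER concerns a different estimator, in which every fitted value must lie in a fixed interval. Its authors regard this constraint as a technical device and omit it from their implementation. We ask whether it is only technical when the working rank is too large.

Existing results do not settle this. Negahban and Wainwright (2012) and Klopp (2014) impose an entrywise bound. Chen et al. (2019, 2020) use a penalty, and Ma et al. (2020) follow gradient descent at the true rank. For complete data, extra principal components are known not to affect the rate (Onatski, 2015; Liao et al., 2026). For incomplete data, overfitting is well documented (Ilin and Raiko, 2010; Josse and Husson, 2012), and there are constructed examples with no minimizer (Gillis and Glineur, 2011; Tanner et al., 2019). We know of no error bound for the unconstrained global minimizer with an over-specified rank.

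The usual argument, which compares the loss of the estimator with that of the truth, cannot give one. Adding an arbitrary number to one unobserved entry of the true matrix raises its rank by at most one and leaves the loss unchanged. In particular, without noise there are exact minimizers with arbitrarily large error. A positive result must show that the spare rank is fully spent on fitting noise in a harmless way.

We make three contributions. First, under equal noise variances we prove that the unconstrained estimator exists, and we compute its error including the constant. Second, we locate the variance at which a single noisier response destroys the optimal rate. This threshold lies strictly above the transition of Baik, Ben Arous and Péché (2005), and it has no counterpart for complete data. Third, we show that the losses from several noisy responses multiply, so that the leading factor can be entirely spurious. The main tool is a bound on the noise that a low-rank matrix can fit, with a sharp constant and no incoherence assumption on that matrix.

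Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Model setting

Consider the model
$$Y=XC^*+E\in\mathbb R^{n\times q},$$
where the design $X$ is fixed and $M=XC^*$ has rank $r^*\ge1$. Let $\delta_{ij}$ indicate that $y_{ij}$ is observed, and let $\Omega$ be the set of observed positions. Put $\langle A,B\rangle_\Omega=\sum\delta_{ij}A_{ij}B_{ij}$ and $\|A\|_\Omega^2=\langle A,A\rangle_\Omega$. The operator $P_\Omega$ sets unobserved entries to zero.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_{\max}$ for the entrywise maximum norm, and $d_a(\cdot)$ for the $a$th singular value. Submatrices are padded with zeros when convenient. Constants $c,C>0$ do not depend on $n$. "With high probability" means with probability tending to one.

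### 2.2 The unconstrained first step

For a working rank $r=r^*+k$, the first step of PEER is
$$\text{minimize }\ \|Y-A\|_\Omega^2\quad\text{subject to}\quad \operatorname{rank}A\le r.\tag{1}$$
A minimizer need not exist. We therefore study the set $\mathcal A$ of all feasible matrices whose loss is less than the infimum plus one. It is never empty and contains every minimizer. The *constrained estimator* solves (1) with the additional requirement $\|A\|_{\max}\le L$.

## 3 Theoretical properties

### 3.1 Technical conditions

**Condition 3.1.** The entries of $E$ are independent, centered and uniformly sub-Gaussian, with variance $\sigma_j^2$ in column $j$. For a fixed $s\ge0$, the values $\sigma_1>\dots>\sigma_s>1$ are fixed. The entries in the columns $j>s$ are identically distributed with variance $1$.

**Condition 3.2.** For fixed $L,c_0>0$, we have $\|M\|_{\max}\le L$ and $d_{r^*}(M)\ge c_0n$.

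**Condition 3.3.** The $\delta_{ij}$ are i.i.d. Bernoulli$(\alpha)$ and independent of $E$, and $q=\gamma n+O(\sqrt n)$. Here $\alpha\in(0,1)$ and $\gamma>0$ are fixed.

Define the thresholds
$$\theta_j=1+\sqrt{\frac{\gamma}{(1-\alpha)^j}},\qquad j=0,1,2,\dots$$

**Condition 3.4.** The integers $r^*$ and $k\ge1$ are fixed, and either $s\le1$ or $k=1$. Also $\sigma_j^2\ne\theta_j$ for $1\le j\le s$.

Condition 3.1 with $s=0$ is the equal-variance case studied by Dong, Li and Zheng (2021). Condition 3.2 asks for a bounded signal with factors of the strength considered there. Condition 3.3 fixes the missing rate, as in their simulations. Condition 3.4 allows any number of extra factors with at most one noisy response, or one extra factor with any number of noisy responses.

### 3.2 Main results

**Theorem 3.1 (Exact error with equal variances).** *Assume Conditions 3.1–3.4 with $s=0$. With high probability, (1) has a minimizer. Uniformly over $A\in\mathcal A$,*
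$$\|A-M\|^2=\frac{r^*(n+q)+k(\sqrt n+\sqrt q)^2}{\alpha}+o_P(n).$$

The order $n$ is minimax (Koltchinskii et al., 2011). The first term is the oracle error at the true rank (compare Chen et al., 2019). Each extra factor costs what it would cost with complete data and noise variance $1/\alpha$.

Theorems 3.1 and 3.3 of Dong, Li and Zheng (2021) use the first step only through a bound on $\|A-M\|$. Under their conditions on the design and the singular value gaps, their conclusions therefore extend to (1) in the present setting.

For unequal variances, write $\kappa'=\kappa/(\kappa-1)$ for any $\kappa>1$, and set
$$\ell=\#\{1\le j\le s:\sigma_j^2>\theta_j\},\qquad \kappa_*=\max(\theta_\ell,\sigma_{\ell+1}^2).$$
The responses counted by $\ell$ are the first $\ell$. Put $F_0=r^*(n+q)+(k-1)(\sqrt n+\sqrt q)^2$ and
$$F=F_0+q\kappa_*'+n(1-\alpha)^\ell\kappa_*+n\sum_{j\le\ell}\alpha(1-\alpha)^{j-1}\sigma_j^2 .$$

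**Theorem 3.2 (Sharp threshold with unequal variances).** *Assume Conditions 3.1–3.4. The following statements hold with high probability, uniformly over $A\in\mathcal A$.*

*(a) The error on the observed entries is $\|A-M\|_\Omega^2=F+o(n)$.*

*(b) If $\sigma_1^2<\theta_1$, then (1) has a minimizer and $\|A-M\|^2\le Cn$.*

*(c) If $\sigma_1^2>\theta_1$, so that $\ell\ge1$, then $\|A-M\|^2\ge n^{1+\ell/9}/(\log n)^C$.*

*(d) If $\ell\ge10$, then $\|A-M\|^2/(nq)\to\infty$ and $d_1(A)/d_1(M)\to\infty$. Moreover, the leading right singular vector of $A$ is asymptotically orthogonal to the row space of $M$.*

With $10\%$ of the outcomes missing, $\theta_1$ is about $4.2$ when $n=q$ and about $1.3$ when $n=100q$. By part (a), the error on the observed entries has order $n$ on both sides of the threshold. The failure lies entirely in the imputed values.

The mechanism is that an extra factor places a huge loading on the first response. In rows where that response is observed, a tiny score reproduces it exactly. The other rows keep ordinary scores and fit the remaining noise, so their imputed first responses are huge. The theorem shows that this strategy becomes optimal at $\theta_1$.

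The same failure can occur with equal variances and the correct rank. Suppose that the first response also depends on one predictor with independent random signs, through a coefficient $b$. Counting this term as noise gives Condition 3.1 with $\sigma_1^2=1+b^2$, and changes the target by only $O(n)$ in squared norm. Hence (c) applies with $r=r^*+1$ whenever $b^2>\sqrt{\gamma/(1-\alpha)}$.

The constraint prevents these failures. The next bound is of a standard type (Klopp, 2014) and is included for comparison.

**Proposition 3.3.** *Under Conditions 3.1–3.4, the constrained estimator satisfies $\|A-M\|^2\le Cn\log n$ with high probability.*

## 4 Discussion

The entrywise constraint can be dropped when the responses are about equally noisy, but not above the threshold $\theta_1$. This threshold approaches one as $q/n$ decreases, so a large sample makes the unconstrained fit less tolerant of unequal variances.

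The results concern global minimizers and near-minimizers. They do not describe an iterative algorithm that stops early or at a local minimum. We do not claim that the exponent $1/9$ is optimal, and we leave open whether one noisy response already causes inconsistency. Vanishing sampling rates, variances exactly at a threshold, and the case where both $s\ge2$ and $k\ge2$ are also open.

## Appendix A. Proofs of main results

Put $h=\lceil n^{2/3}\rceil$ and $\eta=n^{8/9}$. We write $a\prec b$ or $a=O_\prec(b)$ if $|a|\le C(\log n)^Cb$. For $\Delta=A-M$, define the gain
$$G(A)=\|E\|_\Omega^2-\|Y-A\|_\Omega^2=2\langle E,\Delta\rangle_\Omega-\|\Delta\|_\Omega^2 .$$

By Condition 3.2, orthonormal bases of the column and row spaces of $M$ have rows of norm $O(n^{-1/2})$. Standard sub-Gaussian bounds then give the following facts with high probability.

- **(F1)** $\|E\|\le Cn$ and $\|P_\Omega E\|_{op}+\|(\delta_{ij}-\alpha)\|_{op}\le C\sqrt n$. Each column of $P_\Omega E$ has a projection of norm $O_\prec(1)$ on the column space of $M$, and likewise for rows.
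- **(F2)** Each missingness pattern of the first $s$ responses occurs in its expected number of rows, up to $O_\prec(\sqrt n)$. Each response $j>s$ is observed in at least $cn$ rows of each pattern. Each row has at least $cn$ observed entries.
- **(F3)** A vector in the column space of $M$ keeps a fixed fraction of its norm on the rows where any given response is observed, and on the rows where the first $s$ responses are all observed. This remains true after deleting any $O(h)$ rows. The analogous statement holds for the row space and the observed entries of any row.

We first state five lemmas, which are proved in Appendix B. They hold with high probability, and $\rho$ denotes any fixed integer.

**Lemma 1.** *(a) Let $\mathcal S\subset[-n^{C_0},n^{C_0}]^N$, with $N\le n^{C_0}$, lie in the image of a rational map of degree at most $C_0$ in $D$ real variables. Then $\mathcal S$ contains an $n^{-20}$-net, in the maximum norm, of size at most $\exp(CD\log n)$.*

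*(b) For all index sets $I,J$ and all $B$ of rank at most $\rho$ supported on $I\times J$,*
$$|\langle E,B\rangle_\Omega|\le C\sqrt{(|I|+|J|)\log n}\,\|B\|_\Omega .$$

Given row and column sets $I,J$, a superscript $\circ$ denotes restriction to the indices outside them. Superscripts $I$ and $J$ denote restriction to them.

**Lemma 2.** *Every $B$ of rank at most $\rho$ has the following properties.*

*(a) $\big|\|B\|_\Omega^2-\alpha\|B\|^2\big|\le C\sqrt n\,\max_i\|B_{i\cdot}\|\max_j\|B_{\cdot j}\|$.*

*(b) There are sets $I$ and $J\supseteq\{1,\dots,s\}$ of size at most $Ch$ such that $\big|\|B^\circ\|_\Omega^2-\alpha\|B^\circ\|^2\big|\le Cn^{-1/6}\|B\|_\Omega^2$.*

**Lemma 3.** *$\sup\{G(A):\operatorname{rank}A\le r\}\ge F-O_\prec(\eta)$.*

Call $A$ *generic* if it has rank $r$ and all its $r\times r$ minors are nonzero. Call $(A,I,J)$ *admissible* if $A$ is generic, $|I|,|J|\le Ch$, $J\supseteq\{1,\dots,s\}$, and
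$$\mathcal B:=\alpha\|\Delta^\circ\|^2+\|\Delta_{I^cJ}\|_\Omega^2+\|\Delta_{IJ^c}\|_\Omega^2\le n\log^2n .$$
For each $I,J$, fix a factorization $M=U_0V_0^T$ in which $V_0^\circ$ has orthonormal columns. The rows of these factors satisfy $\|u_{0i}\|\le C\sqrt n$ and $\|v_{0j}\|\le C/\sqrt n$, and the singular values of $U_0^\circ$ have order $n$.

**Lemma 4.** *Each admissible triple has a factorization $A=U_1V_1^T+U_2V_2^T$, with $r^*$ and $k$ columns in the two terms, which is determined by $(A,I,J)$ and has the following properties. With $H=V_1^\circ-V_0^\circ$,*
$$U_1^{\circ T}U_2^\circ=0,\quad V_1^{\circ T}V_2^\circ=0,\quad V_1^{\circ T}V_1^\circ\preceq \mathrm{Id},\quad V_2^{\circ T}V_2^\circ=\mathrm{Id},\tag{A.1}$$
$$\|U_1^\circ-U_0^\circ\|+\|U_2^\circ\|+n\|H\|\le C\|\Delta^\circ\|,\tag{A.2}$$
$$\|\Delta^\circ\|^2=\|U_1^\circ-U_0^\circ\|^2+\|U_1^\circ H^T\|^2+\|U_2^\circ\|^2+O_\prec(\sqrt n).\tag{A.3}$$
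*For $i\in I$ and $j\in J$, the rows of the factors satisfy*
$$\begin{aligned}\|u_{1i}-u_{0i}\|&\le C\big(\|\Delta_{iJ^c}\|_\Omega+\|u_{2i}\|\big)+O_\prec(1),\\ n\|v_{1j}-v_{0j}\|&\le C\big(\|\Delta_{I^cj}\|_\Omega+\|U_2^\circ\|\|v_{2j}\|\big)+O_\prec(1).\end{aligned}\tag{A.4}$$
*For $j\le s$ we have $v_{2j}=(\beta_j,0,\dots,0)$ for some scalars $\beta_j$. For all $c_1,\dots,c_s\in[-1,1]$,*
$$\Big\|\sum_{j\le s}c_jv_{1j}\Big\|\prec n^{-1/2}\Big(1+\Big|\sum_{j\le s}c_j\beta_j\Big|\Big).\tag{A.5}$$

Let $u_i,v_j\in\mathbb R^r$ be the rows of $U=(U_1,U_2)$ and $V=(V_1,V_2)$. For $\kappa>1$, define the $r\times r$ matrices
$$K=\operatorname{diag}(\mathrm{Id}_{r^*},\kappa,\theta_0,\dots,\theta_0),\qquad K'=\operatorname{diag}(\mathrm{Id}_{r^*},\kappa',\theta_0',\dots,\theta_0'),$$
$$\Gamma=\alpha U^{\circ T}U^\circ+\eta\,\mathrm{Id}=\operatorname{diag}(\Gamma_1,\Gamma_2).$$
For $i\notin I$ and $j\notin J$, define linear maps on $\mathbb R^r$ by
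$$\Phi_iu=\big(\sqrt\alpha K^{-1/2}u,\ (\delta_{ij}v_j^Tu)_{j\in J}\big),\qquad \Phi_j'v=\big(K'^{-1/2}\Gamma^{1/2}v,\ (\delta_{ij}u_i^Tv)_{i\in I}\big).$$
Let $\Pi_i,\Pi_j'$ be the orthogonal projections onto their ranges, which have dimension $r$. Put $T_i=(\Phi_i^T\Phi_i)^{-1}$ and $S_j=(\Phi_j'^T\Phi_j')^{-1}$, so that $T_i\preceq C\,\mathrm{Id}$ and $S_j\preceq C\Gamma^{-1}$. Finally, set
$$\mathcal D=\sum_{i\notin I}\operatorname{tr}\big[\Pi_i\operatorname{diag}(K,(\sigma_j^2)_{j\in J})\big]+\sum_{j\notin J}\Big(\operatorname{tr}\big[\Pi_j'\operatorname{diag}(K',\mathrm{Id})\big]-\eta\operatorname{tr}S_j\Big).$$

**Lemma 5.** *Fix $\kappa>1$ and $t>0$. Every admissible triple satisfies*
$$2\langle E,\Delta-\Delta_{IJ}\rangle_\Omega\le t\mathcal B+t^{-1}\mathcal D+O_\prec(\eta).$$

### A.1 Proof of Theorem 3.2

Generic matrices are dense in $\mathcal A$, and the norm bounds we prove for $A$ pass to limits. So let $A\in\mathcal A$ be generic.

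Lemma 3 gives $G(A)\ge0$, and then Lemma 1(b) gives $\|\Delta\|_\Omega^2\le Cn\log n$. Applying Lemma 2(b) to $\Delta$ yields an admissible triple with $\mathcal B\le\|\Delta\|_\Omega^2+O_\prec(n^{5/6})$. Also $\langle E,\Delta_{IJ}\rangle_\Omega\prec n^{5/6}$ by Lemma 1(b). Lemmas 3 and 5 now give
$$F\le(t-1)\|\Delta\|_\Omega^2+t^{-1}\mathcal D+O_\prec(\eta).\tag{A.6}$$
The rest of the proof has four parts.

**An upper bound for $\mathcal D$, and part (a).** Put $\epsilon_j'=\sum_{a=r^*+1}^r(1-(\Pi_j')_{aa})$. Since $\operatorname{tr}\Pi_j'=r$,
$$\operatorname{tr}\big[\Pi_j'\operatorname{diag}(K',\mathrm{Id})\big]\le\operatorname{tr}K'-c\epsilon_j'.$$
If row $i$ observes none of the first $s$ responses, define $\epsilon_i$ from $\Pi_i$ in the same way. Its term in $\mathcal D$ is then at most $\operatorname{tr}K-c\epsilon_i$. For the other rows put $\epsilon_i=0$.

To handle a general row, treat coordinate $r^*+1$ of $\Phi_i$ as an additional response $\diamond$ that is always observed. It has $\sigma_\diamond^2=\kappa$ and $v_\diamond=\beta_\diamond e_{r^*+1}$, where $\beta_\diamond=\sqrt{\alpha/\kappa}$ and $e_a$ denotes a coordinate vector. Let
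$$O_i=\{\diamond\}\cup\{j\le s:\delta_{ij}=1\},\qquad \mu_i=\frac{\sum_{j\in O_i}\sigma_j^2\beta_j^2}{\sum_{j\in O_i}\beta_j^2}.$$
Choose $l\in O_i$ with $|\beta_l|$ largest. By (A.5), $\|v_j-(\beta_j/\beta_l)v_l\|\prec n^{-1/2}$ for all $j\in O_i$. Hence $T_i^{1/2}v_j=\beta_j\omega+O_\prec(n^{-1/2})$ for a single vector $\omega$.

The Gram matrix of the vectors $T_i^{1/2}v_j$, $j\in O_i$, is a principal submatrix of $\Pi_i$, so its operator norm is at most one. Its $j$th diagonal entry is therefore at most $\beta_j^2/\sum_{j'\in O_i}\beta_{j'}^2+O_\prec(n^{-1/2})$. Using $\operatorname{tr}\Pi_i=r$ again, the term of row $i$ in $\mathcal D$ is at most $r^*+(k-1)\theta_0+\mu_i+O_\prec(n^{-1/2})$.

Since $n\theta_0+q\theta_0'=(\sqrt n+\sqrt q)^2+O(\sqrt n)$, we obtain
$$\mathcal D\le F_0+q\kappa'+\sum_{i\notin I}(\mu_i-c\epsilon_i)-\sum_{j\notin J}(c\epsilon_j'+\eta\operatorname{tr}S_j)+O_\prec(\sqrt n).\tag{A.7}$$

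Take $\kappa=\kappa_*$ and put $\bar\mu_i=\max_{j\in O_i}\sigma_j^2$. We have $\sigma_j^2>\kappa_*$ exactly for $j\le\ell$. So (F2) gives $F_0+q\kappa_*'+\sum_{i=1}^n\bar\mu_i=F+O_\prec(\sqrt n)$, and in particular $\mathcal D\le F+o(n)$. Now (A.6) yields
$$(t-1)\big(\|\Delta\|_\Omega^2-F/t\big)\ge-o(n).$$
Taking $t$ arbitrarily close to one from either side proves (a). Taking $t=1$ in (A.6) gives
$$\sum_{i\notin I}(\bar\mu_i-\mu_i+\epsilon_i)+\sum_{j\notin J}(\epsilon_j'+\eta\operatorname{tr}S_j)\prec\eta.\tag{A.8}$$

**The size of the extra factors.** We claim that
$$\sum_{j\in J,\,j>s}\|v_{2j}\|^2\prec\eta/n,\qquad \|U_2^I\|^2\prec\eta,\qquad d_k(U_2^\circ)^2\ge n/(\log n)^C.\tag{A.9}$$

Call the first sum $\xi$. If $O_i=\{\diamond\}$, the leading $r\times r$ block of $\Pi_i$ is $(\mathrm{Id}+W_i)^{-1}$, where
$$W_i=\alpha^{-1}\sum_{j\in J,\,j>s}\delta_{ij}K^{1/2}v_jv_j^TK^{1/2}.$$
By (A.4), $\sum_{j\in J,j>s}\|v_{1j}\|^2\prec(h+\xi)/n$, so $\|W_i\|_{op}\le C(1+\xi)$. The inequality $\mathrm{Id}-(\mathrm{Id}+W)^{-1}\succeq W/(1+\|W\|_{op})$ gives
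$$\epsilon_i\ge \frac{c}{1+\xi}\sum_{j\in J,\,j>s}\delta_{ij}\|v_{2j}\|^2 .$$
Summing over these rows and using (F2) and (A.8), we find $n\xi/(1+\xi)\prec\eta$. This is the first claim.

For the second, apply the same argument to $\Pi_j'$ with the vectors $K'^{1/2}\Gamma^{-1/2}u_i$ and with $\xi'=\sum_{i\in I}\|\Gamma_2^{-1/2}u_{2i}\|^2$. Here $\Gamma_1\succeq cn^2\mathrm{Id}$ and $\|\Gamma_2\|_{op}\prec n$, so (A.4) gives $\sum_{i\in I}\|\Gamma_1^{-1/2}u_{1i}\|^2\prec(h+\xi')/n$. As before $\xi'\prec\eta/n$, and thus $\|U_2^I\|^2\prec\eta$.

For the third, (A.8) shows that $\epsilon_j'\le1/2$ for at least $q/2$ columns. For these columns, the block of $\Pi_j'$ on coordinates $r^*+1,\dots,r$ is at least $\mathrm{Id}/2$, whence $\operatorname{tr}S_j\ge\frac12\operatorname{tr}\Gamma_2^{-1}$. Then (A.8) gives $\operatorname{tr}\Gamma_2^{-1}\prec1/n$. The claim follows because $\eta=n^{8/9}$.

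**Parts (c) and (d).** For $j<\ell$, at least $cn$ rows outside $I$ have $O_i=\{\diamond,j,j+1\}$. For each of them,
$$\bar\mu_i-\mu_i\ge c\,\frac{\beta_\diamond^2+\beta_{j+1}^2}{\beta_\diamond^2+\beta_j^2+\beta_{j+1}^2}.$$
Hence (A.8) gives $\beta_{j+1}^2\prec n^{-1/9}\beta_j^2$. The rows with $O_i=\{\diamond,\ell\}$ similarly give $1\prec n^{-1/9}\beta_\ell^2$. Multiplying these bounds, we get $\beta_1^2\ge n^{\ell/9}/(\log n)^C$. By (A.1) and (A.9),
$$\|A_{\cdot1}\|^2\ge\|U_2^\circ v_{21}\|^2\ge n^{1+\ell/9}/(\log n)^C.$$
Since $\|M_{\cdot1}\|^2\le L^2n$, this proves (c).

If $\ell\ge10$, the same bound gives $d_1(A)/n\to\infty$, while $d_1(M)\le Cn$. Also $\|A_{\cdot J^c}\|\le\|A^\circ\|+\|U^I\|\le Cn$ by (A.4) and (A.9). So the leading right singular vector of $A$ has norm $o(1)$ outside $J$. Unit vectors in the row space of $M$ have norm $O(\sqrt{h/n})$ on $J$, and (d) follows.

**Part (b).** Now $\ell=0$. We first show that $\beta_1,\dots,\beta_s$ are bounded. For $2\le j\le s$ we have $\sigma_j^2<\kappa_*$, so (A.8), applied to the rows with $O_i=\{\diamond,j\}$, gives $\beta_j=o(1)$.

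For $\beta_1$, use (A.6) and (A.7) with $t=1$ and $\kappa=\theta_1$. Then $\mu_i\le\theta_1$ for every row, and $\mu_i\le\sigma_1^2+C/(1+\beta_1^2)$ when $\delta_{i1}=1$. With $\varphi(\kappa)=\gamma\kappa'+(1-\alpha)\kappa$, this gives
$$\varphi(\kappa_*)+\alpha\kappa_*\le\varphi(\theta_1)+\alpha\sigma_1^2+\frac{C}{1+\beta_1^2}+o(1).$$
The function $\varphi$ has its unique minimum on $(1,\infty)$ at $\theta_1$, and $\sigma_1^2\le\kappa_*<\theta_1$. Hence $|\beta_1|\le C$.

By (a), $\|\Delta\|_\Omega+\|\Delta^\circ\|+\|U_2^\circ\|\le C\sqrt n$. Let $\hat U$ equal $U_1-U_0$ on $I$ and zero elsewhere. Let $\hat V$ equal $V_1-V_0$ on $J$ and zero elsewhere. By (A.4) and (A.9), $\|\hat U\|+n\|\hat V\|\le C\sqrt n$. Write
$$\Delta-\Delta^\circ=U_0\hat V^T+\hat UV_0^T+\sum_{j\le s}U_2v_{2j}e_j^T+R.\tag{A.10}$$
Let $\check V$ be $V_2^J$ with its first $s$ rows set to zero. The blocks of $R$ on $I^c\times J$, $I\times J^c$ and $I\times J$ are, respectively,
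$$(U_1^\circ-U_0^\circ)(V_1^J)^T+U_2^\circ\check V^T,\qquad U_1^IH^T+U_2^IV_2^{\circ T},\qquad \hat U\hat V^T+U_2^I\check V^T.$$
Since $\|V_1^J\|^2\le Ch/n$ and $\|U_1^I\|^2\le Chn$, the bounds (A.2) and (A.9) give $\|R\|^2\prec\eta$. Every term in (A.10) thus has norm $O(\sqrt n)$, so $\|\Delta\|^2\le Cn$. In particular $\mathcal A$ is bounded, and the infimum in (1) is attained. ∎

### A.2 Proof of Theorem 3.1

Continue the proof of part (b) with $s=0$, and put $\Delta^\times=\Delta-\Delta^\circ$. By (F1), the first two terms of (A.10) contribute $O_\prec(\sqrt{hn})$ to $\langle E,\Delta^\times\rangle_\Omega$. The matrix $R$ has bounded rank, so by Lemma 1(b) it contributes $O_\prec(\sqrt{n\eta})$. Thus $\langle E,\Delta^\times\rangle_\Omega=o(n)$.

Form $A'$ by replacing $u_i$ with $(u_{0i},0)$ for $i\in I$, and $v_j$ with $(v_{0j},0)$ for $j\in J$. It agrees with $A$ on $I^c\times J^c$. Outside this block, $A'-M$ has squared norm $O_\prec(h)$ by (A.2). Using Lemma 1(b) once more,
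$$1\ge G(A')-G(A)=\|\Delta^\times\|_\Omega^2+o(n).$$
Now (A.4) and (A.9) give $\|\hat U\|+n\|\hat V\|=o(\sqrt n)$, so $\|\Delta^\times\|^2=o(n)$. Lemma 2(b) and Theorem 3.2(a) then give $\alpha\|\Delta\|^2=F+o(n)$. For $s=0$ we have $F=r^*(n+q)+k(\sqrt n+\sqrt q)^2+O(\sqrt n)$. ∎

### A.3 Proof of Proposition 3.3

The matrix $M$ is feasible, so $G(A)\ge0$, and Lemma 1(b) gives $\|\Delta\|_\Omega^2\le Cn\log n$. For fixed $B$ with $\|B\|_{\max}\le2L$, Chernoff's bound gives
$$P\big(\|B\|_\Omega^2<\alpha\|B\|^2/2\big)\le e^{-c\|B\|^2}.$$
By Lemma 1(a), such matrices of rank at most $2r$ have a net of size $e^{Cn\log n}$. A union bound gives $\alpha\|\Delta\|^2\le2\|\Delta\|_\Omega^2+Cn\log n$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

We use the sign-pattern bound of Warren (1968), in the form that allows zero signs (Pollack and Roy, 1993). It says that $m\ge D$ polynomials of degree at most $C_0$ in $D$ variables have at most $(CC_0m/D)^D$ sign patterns. Its use for low-rank completion goes back to Srebro, Alon and Jaakkola (2004).

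For each coordinate $f/g$ of the map, take the polynomials $g$ and $f-ag$, where $a$ runs through a grid of mesh $n^{-20}$ covering $[-n^{C_0},n^{C_0}]$. Choosing one point of $\mathcal S$ for each sign pattern that occurs proves (a).

For (b), condition on $\Omega$. Apply (a) to the observed entries of the matrices $B$ with $\|B\|_\Omega\le1$, using $D=\rho(|I|+|J|)$. Then take a sub-Gaussian union bound over the net and over $I,J$. The approximation error is negligible because $\|E\|\le Cn$. ∎

### B.2 Proof of Lemma 2

Part (a) is a variant of an inequality used by Chen and Li (2019). Write the singular value decomposition as $B_{ij}=x_i^TDy_j$. Then $B_{ij}^2=\langle Dx_i\otimes x_i,\ y_j\otimes Dy_j\rangle$. The nuclear norm of the matrix $(B_{ij}^2)$ is therefore at most
$$\Big(\sum_i\|Dx_i\|^2\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|Dy_j\|^2\|y_j\|^2\Big)^{1/2}\le\rho\max_i\|B_{i\cdot}\|\max_j\|B_{\cdot j}\|.$$
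Pairing this matrix with $(\delta_{ij}-\alpha)$ and using (F1) proves (a).

For (b) we use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Successively choose $h$ disjoint blocks of $\rho$ rows, each containing a basis of maximal volume among the rows not chosen earlier. By Cramer's rule, every unchosen row is a combination of the rows of any one block, with coefficients in $[-1,1]$.

Call a column *bad* if it is fully observed on fewer than $\alpha^\rho h/2$ blocks. For fixed blocks, the columns are bad independently, each with probability at most $e^{-ch}$. The probability that some choice of blocks has $h$ bad columns is thus at most $n^{\rho h}q^he^{-ch^2}\to0$.

Let $i$ be an unchosen row and $j$ a column that is not bad. Averaging over the blocks on which $j$ is fully observed gives
$$B_{ij}^2\le Ch^{-1}\sum_{i'}\delta_{i'j}B_{i'j}^2.$$
Repeat the construction for $B^T$. Let $I$ consist of the chosen and bad rows, and let $J$ consist of the chosen and bad columns together with $1,\dots,s$. Every row and column of $B^\circ$ then has squared norm at most $C\|B\|_\Omega^2/h$. Applying (a) to $B^\circ$ proves (b). ∎

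### B.3 Proof of Lemma 3

Put $g(B)=G(M+B)$, so that $g(B+B')=g(B)+g(B')-2\langle B,B'\rangle_\Omega$. We build a competitor from pieces whose pairwise inner products are $O_\prec(\eta)$.

Condition on the missingness of the first $s$ responses. Let $Z$ consist of the columns $j>s$ of $\alpha^{-1/2}P_\Omega E$. Its entries are i.i.d. and sub-Gaussian with variance one. Let $\mathcal R$ be the set of rows that miss all of the first $\ell$ responses. Its size is $n'=(1-\alpha)^\ell n+O_\prec(\sqrt n)$.

**The signal piece.** Let $M=P\Sigma Q^T$ be the singular value decomposition, and define $B_0$ by
$$M+B_0=(P\Sigma+\alpha^{-1/2}ZQ)(Q+\alpha^{-1/2}Z^TP\Sigma^{-1})^T.$$
This matrix has rank at most $r^*$. The entries of $B_0$ are $O_\prec(n^{-1/2})$. Moreover, $B_0$ equals $\alpha^{-1/2}(ZQQ^T+PP^TZ)$ up to a matrix of bounded rank and norm. Since $\|P^TZQ\|\prec1$, Lemma 2(a) gives
$$g(B_0)=\|ZQ\|^2+\|P^TZ\|^2+O_\prec(\sqrt n)=r^*(n+q)+O_\prec(\sqrt n).$$

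**Pieces at the spectral edge.** Let $b=\lceil n^{3/4}\rceil$. By eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10), $d_b(Z)^2/n$ is within $n^{\varepsilon}b^{-1/3}n^{-2/3}$ of its Marchenko–Pastur quantile, for every fixed $\varepsilon>0$. Thus $d_b(Z)^2\ge(\sqrt n+\sqrt q)^2-Cn^{5/6}$.

Combine the first $b$ left singular vectors with independent random coefficients $\pm b^{-1/2}$ to get a unit vector $u$. Combine the right singular vectors with the same coefficients to get $w$. Both vectors have entries $O_\prec(b^{-1/2})$, and $u^TZw\ge d_b(Z)$. By Lemma 2(a), the matrix $B=\alpha^{-1/2}d_b(Z)uw^T$ satisfies
$$g(B)\ge(\sqrt n+\sqrt q)^2-Cn^{5/6}.$$
For any previously constructed $B'$, the product $\langle B,B'\rangle_\Omega$ is a quadratic form in the signs, of size $O_\prec(\sqrt{n/b}\,\|B'\|_\Omega)$. Pieces of this kind can therefore be added last, with negligible interaction.

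The same construction on the rows $\mathcal R$ gives gain at least $n'\theta_\ell+q\theta_\ell'-Cn^{5/6}$.

**The piece for an intermediate variance.** Suppose that $\tau:=\sigma_{\ell+1}^2$ lies in $(\theta_\ell,\theta_{\ell+1})$. Restrict everything to the rows $\mathcal R$, and put $\bar\gamma=\gamma/(1-\alpha)^\ell$. The assumption on $\tau$ means that there is $\beta>0$ with
$$\frac{\bar\gamma}{(\tau-1)^2}=1-\alpha+\frac{\alpha}{1+\tau\beta^2}.$$
Let $y$ be column $\ell+1$ of $P_\Omega E$. Put $D=\operatorname{diag}\big((1+\beta^2\delta_{i,\ell+1})^{-1}\big)$ and $W=Z^TDZ/n'$. For $0<m<1$, define
$$\chi(m)=\frac{\bar\gamma}{m}+\frac{1-\alpha}{1-m}+\frac{\alpha}{1+\beta^2-m},\qquad \Psi(m)=\frac{\alpha\tau\beta^2}{1+\beta^2-m}.$$
At $m_*=1-1/\tau$, direct calculation gives
$$\chi+\Psi=\frac{\bar\gamma\tau}{\tau-1}+\tau,\qquad \frac{d\chi}{dm}=-\frac{d\Psi}{dm}<0.\tag{B.1}$$
Since $\chi$ is convex, its derivative is negative on an interval $(0,m_*+c)$.

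By Silverstein and Choi (1995), the image of such an interval under $\chi$ lies outside the limiting spectral support of $W$. At $z=\chi(m)$, the limit of $m_n(z)=\operatorname{tr}(z-W)^{-1}/n'$ is $m$. By Bai and Silverstein (1998), a compact interval outside this support contains no eigenvalue of $W$ with high probability. Hence $\|W\|_{op}\le z_*-c$, where $z_*=\chi(m_*)$.

For $z$ near $z_*$, let $\mathcal G=(D^{-1}-ZZ^T/(n'z))^{-1}$. The Schur complement formula and the Hanson–Wright inequality give
$$\mathcal G_{ii}=(D_{ii}^{-1}-m_n)^{-1}+O_\prec(n^{-1/2}).$$
Insert this into the identity $\operatorname{tr}(D^{-1}\mathcal G)-n'=n'zm_n-(q-s)$. We get $z=\chi(m_n)+O_\prec(n^{-1/2})$, and so $m_n(\chi(m))=m+O_\prec(n^{-1/2})$.

Put $a=\beta Z^TDy$ and
$$\Psi_n(z)=\frac{\beta^2y^T\mathcal Gy}{n'}=\frac{\beta^2y^TDy}{n'}+\frac{a^T(z-W)^{-1}a}{n'^2}.$$
Hanson–Wright in $y$ gives $\Psi_n(\chi(m))=\Psi(m)+O_\prec(n^{-1/2})$. Let $w=(z_*-W)^{-1}a/n'$, so that $\|w\|^2=-\frac{d\Psi_n}{dz}(z_*)$. The function $\Psi_n$ is convex. Difference quotients with step $n^{-1/4}$, together with (B.1), give $\|w\|^2=1+O_\prec(n^{-1/4})$.

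Let $u=D(Zw+\beta y)$. Let $B$ be the rank-one matrix that equals $\alpha^{-1/2}uw^T$ in the columns $j>s$, equals $\beta u$ in column $\ell+1$, and vanishes elsewhere. Both $u$ and $\sqrt n\,w$ are images of $y$ under bounded linear maps that are independent of $y$. Their entries are thus $O_\prec(1)$. We have $\langle E,B\rangle_\Omega=u^TD^{-1}u$, and Lemma 2(a) gives $\|B\|_\Omega^2=u^TD^{-1}u+O_\prec(n^{3/4})$. Since $u^TD^{-1}u=n'(z_*\|w\|^2+\Psi_n(z_*))$, (B.1) yields
$$g(B)=n'\tau+\frac{q\tau}{\tau-1}+O_\prec(n^{3/4}).$$

Finally, $B_0$ is independent of $y$. So $u^T(P_\Omega B_0)w$ is a quadratic form in $y$ whose matrix has Frobenius norm $O_\prec(1)$. As the columns of $B_0$ have norm $O_\prec(1)$, it follows that $\langle B,B_0\rangle_\Omega\prec\sqrt n$.

**Assembling the competitor.** Whichever value $\kappa_*$ takes, we have a rank-one piece $B_1=uv^T$, supported on $\mathcal R\times\{j>\ell\}$, with $g(B_1)\ge n'\kappa_*+q\kappa_*'-O_\prec(\eta)$.

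For $i\notin\mathcal R$, let $j(i)\le\ell$ be the first observed response. Reset $v_j=\lambda^{\ell+1-j}$ for $j\le\ell$, and $u_i=E_{i,j(i)}/v_{j(i)}$ for $i\notin\mathcal R$. As $\lambda\to\infty$, the observed entries of $uv^T$ converge to those of $B_1+B_2$, where $B_2$ keeps only the entries $E_{i,j(i)}$. We have
$$g(B_2)=n\sum_{j\le\ell}\alpha(1-\alpha)^{j-1}\sigma_j^2+O_\prec(\sqrt n).$$
Its inner product with $B_0$ is $O_\prec(\sqrt n)$, and with every other piece it is zero. Adding $M+B_0$ and $k-1$ edge pieces gives matrices of rank at most $r$ with gain at least $F-O_\prec(\eta)$. ∎

### B.4 Proof of Lemma 4

Let $P$ project onto the first $r^*$ right singular vectors of $A^\circ$, and let $V_2^\circ$ consist of the next $k$. Put $U_2^\circ=A^\circ V_2^\circ$ and $V_1^\circ=PV_0^\circ$. By the Eckart–Young theorem, $\|U_2^\circ\|\le\|\Delta^\circ\|$.

Since $U_0^\circ H^T=(\Delta^\circ-A^\circ)(\mathrm{Id}-P)$, we get $n\|H\|\le C\|\Delta^\circ\|$. Thus $V_1^{\circ T}V_1^\circ=\mathrm{Id}-H^TH$ is invertible, and we define $U_1^\circ$ by $U_1^\circ V_1^{\circ T}=A^\circ P$. Then (A.1) holds, and
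$$\Delta^\circ=(U_1^\circ-U_0^\circ)V_1^{\circ T}+U_0^\circ H^T+U_2^\circ V_2^{\circ T}.$$
The first term equals $\Delta^\circ P$ and is orthogonal to the other two, which completes (A.2). The last two terms have inner product $O_\prec(\sqrt n)$, because $U_0^{\circ T}U_2^\circ=(U_0^\circ-U_1^\circ)^TU_2^\circ$. Also $\|(U_1^\circ-U_0^\circ)H^T\|\prec1$. This gives (A.3).

The factorization extends to all of $A$, since $A$ and $A^\circ$ both have rank $r$. When $s=1$, rotate $U_2$ and $V_2$ together so that $v_{21}$ lies on the first axis. When $k=1$ or $s=0$, no rotation is needed.

By (F3) and (A.2), on the index sets described in (F3) the matrices $U_1^\circ$ and $V_1^\circ$ have least singular values at least $cn$ and $c$, respectively. Now (A.4) follows from the identities
$$\Delta_{iJ^c}^T=V_1^\circ(u_{1i}-u_{0i})+Hu_{0i}+V_2^\circ u_{2i},$$
$$\Delta_{I^cj}=U_1^\circ(v_{1j}-v_{0j})+(U_1^\circ-U_0^\circ)v_{0j}+U_2^\circ v_{2j}.$$
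For (A.5), restrict the identity $U_1^\circ\sum c_jv_{1j}=\sum c_jA_{I^cj}-U_2^\circ\sum c_jv_{2j}$ to the rows that observe all of the first $s$ responses. On these rows, each column $A_{\cdot j}$ with $j\le s$ has norm $O_\prec(\sqrt n)$. ∎

### B.5 Proof of Lemma 5

We need one further lemma.

**Lemma 6.** *Let $f_e(x)=c_e+b_e^Tx+\frac12x^TH_ex$ be finitely many quadratic functions on $\mathbb R^N$, with $N\le Cn$. Suppose that, for every unit vector $(a_e)$,*
$$n\Big\|\sum a_eH_e\Big\|^2+\Big\|\sum a_eb_e\Big\|^2+\frac1n\Big(\sum a_ec_e\Big)^2\prec\frac n\eta.\tag{B.2}$$
*Let the variables $\xi_e$ be independent and centered, with variance at most one and $|\xi_e|\le2\log n$. Fix $t>0$. With probability at least $1-e^{-h\log^2n}$, all $x$ satisfy*
$$2\sum\xi_ef_e(x)\le t\|x\|^2+t^{-1}\sum\|\nabla f_e(x)\|^2+O_\prec(\eta)\big(1+\|x\|^2/n\big).$$

*Proof.* We use the sharp matrix concentration inequality of Brailovskaya and van Handel (2024), which extends Bandeira, Boedihardjo and van Handel (2023). For $\mathcal X=A_0+\sum\xi_eA_e$ with symmetric $d\times d$ coefficients, it states that
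$$\mathbb E\lambda_{\max}(\mathcal X)\le\lambda_{\max}(\mathcal X_{\rm free})+C\big\{v^{1/2}\varsigma^{1/2}(\log d)^{3/4}+R^{1/3}\varsigma^{2/3}(\log d)^{2/3}+R\log d\big\}.$$
Here $v^2$ is the operator norm of the covariance matrix of the entries of $\mathcal X$, $\varsigma^2=\|\mathbb E(\mathcal X-A_0)^2\|_{op}$, and $R$ bounds every $\|\xi_eA_e\|_{op}$. The free model is $\mathcal X_{\rm free}=A_0\otimes1+\mathcal L+\mathcal L^*$, where $\mathcal L=\sum(\operatorname{Var}\xi_e)^{1/2}A_e\otimes l_e$. The creation operators $l_e$ are isometries with orthogonal ranges.

Take
$$A_e=\begin{pmatrix}H_e&b_e/\sqrt n\\ b_e^T/\sqrt n&2c_e/n\end{pmatrix},\qquad \hat x=\binom{x}{\sqrt n},$$
so that $\hat x^TA_e\hat x=2f_e(x)$. By (B.2), $\|\sum a_eA_e\|\le\nu:=n^{-4/9}(\log n)^C$ for every unit vector $(a_e)$. Hence $\sum_e(z^TA_ew)^2\le\nu^2$ for unit vectors $z,w$. It follows that $v\le\nu$, $\varsigma\le\nu\sqrt{N+1}$ and $R\le2\nu\log n$.

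Let $\mathcal T=\operatorname{diag}(t^{-1}\mathrm{Id}_N,\nu^{-1})$ and $A_0=-\mathcal T^{-1}-\sum A_e\mathcal TA_e$. Expanding
$$(\mathcal T^{-1/2}-\mathcal T^{1/2}\mathcal L)^*(\mathcal T^{-1/2}-\mathcal T^{1/2}\mathcal L)\succeq0$$
shows that $\mathcal X_{\rm free}\preceq0$. This is the easy half of the formula of Lehner (1999). Therefore $\mathbb E\lambda_{\max}(\mathcal X)\le O_\prec(n^{-1/9})$.

The largest eigenvalue is a convex, $\nu$-Lipschitz function of $(\xi_e)$. By Talagrand's convex concentration inequality, it exceeds its mean by at most $O_\prec(\nu\sqrt h)=O_\prec(n^{-1/9})$ with the stated probability.

Now evaluate $\hat x^T\mathcal X\hat x$. The first $N$ coordinates of $A_e\hat x$ form $\nabla f_e(x)$. The last coordinate contributes at most $2\nu\|\hat x\|^2$ to $-\hat x^TA_0\hat x$. The claim follows. ∎

The proof of Lemma 5 has four parts.

**A net.** Fix $I,J$. The entries of $\Gamma^{1/2}$, $\Pi_i$ and $\Pi_j'$ are bounded by $Cn$. They are rational functions of bounded degree in the $O(h)$ entries of $\Gamma^{1/2}$, $U^I$ and $V^J$.

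By Lemma 1(a), there is a family $\mathcal N$ of $\exp(O(h\log n))$ admissible triples, counting all choices of $I,J$, with the following property. Every admissible triple has a neighbor in $\mathcal N$ with the same $I,J$, whose matrices $\Gamma^{1/2},\Pi_i,\Pi_j'$ agree with its own entrywise up to $n^{-20}$. The part of $\mathcal N$ with given $I,J$ depends neither on $E$ nor on the $\delta_{ij}$ in $I^c\times J^c$.

**One member of the net.** Put $u_i^*=(u_{0i},0)$ and $v_j^*=(v_{0j},0)$. For $i\notin I$ and $j\notin J$, define
$$\phi_i(u)=\alpha\|K^{-1/2}(u-u_i^*)\|^2+\sum_{j\in J}\delta_{ij}(u^Tv_j-M_{ij})^2,$$
$$\phi_j'(v)=\|K'^{-1/2}\Gamma^{1/2}(v-v_j^*)\|^2+\sum_{i\in I}\delta_{ij}(u_i^Tv-M_{ij})^2.$$
On the last $k$ coordinates, $K^{-1}+K'^{-1}=\mathrm{Id}$. Thus (A.1)–(A.3) show that every admissible triple satisfies
$$\sum_{i\notin I}\phi_i(u_i)+\sum_{j\notin J}\phi_j'(v_j)=\mathcal B+O_\prec(\eta).\tag{B.3}$$

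Fix a member of $\mathcal N$, and let $\bar u_i,\bar v_j$ minimize its functions $\phi_i,\phi_j'$. Keep $U^I$ and $V^J$ fixed, and let the other rows vary as
$$u_i(x)=\bar u_i+T_i^{1/2}x_i,\qquad v_j(x)=\bar v_j+S_j^{1/2}x_j'.$$
The vector $x$ collects all the $x_i$ and $x_j'$, and $\|x\|^2\le\sum\phi_i(u_i(x))+\sum\phi_j'(v_j(x))$.

For each observed $e=(i,j)\notin I\times J$, put $f_e(x)=\sigma_j(u_i(x)^Tv_j(x)-M_{ij})$. Then $\sum\|\nabla f_e(x)\|^2$ is the value, at the factors $u_i(x),v_j(x)$, of
$$\mathcal Q=\sum_{i\notin I}\sum_{j}\delta_{ij}\sigma_j^2v_j^TT_iv_j+\sum_{j\notin J}\sum_i\delta_{ij}u_i^TS_ju_i .$$

We check (B.2). Let $\bar U,\bar V,U^*,V^*$ have the rows $\bar u_i,\bar v_j,u_i^*,v_j^*$, for $i\notin I$ and $j\notin J$. By (B.3),
$$\|\bar U-U^*\|^2+\|(\bar V-V^*)\Gamma^{1/2}\|^2\prec n.$$
Since $\Gamma\succeq\eta\,\mathrm{Id}$ and $U^{*T}U^*\preceq C\Gamma$, this gives $\|\bar V\|^2+\|\bar U\Gamma^{-1/2}\|^2\prec n/\eta$. The three terms of (B.2) are bounded as follows.

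- The matrices $H_e$ have disjoint supports, and $\|H_e\|^2\le C/\eta$.
- By Cauchy–Schwarz, it suffices for the $b_e$ to bound each inner sum of $\mathcal Q$ at $x=0$ by $O_\prec(n/\eta)$. The terms with $j\in J$ or $i\in I$ are bounded multiples of diagonal entries of a rank-$r$ projection, so they total $O(1)$. The other terms total at most $C\|\bar V\|^2$ or $C\|\bar U\Gamma^{-1/2}\|^2$.
- The constants $c_e$ outside $I^c\times J^c$ have sum of squares $O_\prec(n)$, by (B.3). The others are entries of $(\bar U-U^*)\bar V^T+U^*(\bar V-V^*)^T$, which has squared norm $O_\prec(n^2/\eta)$.

Let $\xi_e$ be $E_{ij}/\sigma_j$, truncated at $\log n$ and recentered. With high probability this changes every variable by less than $n^{-20}$. Conditionally on $\Omega$, a union bound shows that Lemma 6 holds for all members of $\mathcal N$ at once.

**Transfer to all triples.** Take an admissible triple, and mark its neighbor in $\mathcal N$ by tildes. Define $u_i^\dagger,v_j^\dagger$ by
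$$\tilde\Phi_iu_i^\dagger=\tilde\Pi_i\Phi_iu_i,\qquad \tilde\Phi_j'v_j^\dagger=\tilde\Pi_j'\Phi_j'v_j .$$
The vectors $\Phi_iu_i$ and $\Phi_j'v_j$ have norm $O(n)$. The left sides therefore differ from them by $O(n^{-18})$.

The first $r$ coordinates show that $u_i^\dagger-u_i$ and $v_j^\dagger-v_j$ are $O(n^{-18})$. The remaining coordinates show that the observed fitted values on $I^c\times J$ and $I\times J^c$ agree to the same order. Furthermore, $T_i$ and $\Gamma^{1/2}S_j\Gamma^{1/2}$ are fixed linear functions of the projections, and so are the terms of $\mathcal Q$ with $j\in J$ or $i\in I$.

Apply Lemma 6 to the neighbor at the point $x$ that represents $u^\dagger,v^\dagger$. By the preceding comparisons, the noise term, the sum in (B.3) and $\mathcal Q$ each differ by $o(1)$ from their values for the original triple. Hence
$$2\langle E,\Delta-\Delta_{IJ}\rangle_\Omega\le t\mathcal B+t^{-1}\mathcal Q+O_\prec(\eta).$$

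**Averaging over the sampling.** For members of $\mathcal N$, the matrices $T_i$ and $\Gamma^{1/2}S_j\Gamma^{1/2}$ are bounded and independent of the $\delta_{ij}$ in $I^c\times J^c$. Hoeffding's inequality and a union bound give
$$\max_{j\notin J}\Big\|\sum_{i\notin I}(\delta_{ij}-\alpha)T_i\Big\|+\max_{i\notin I}\Big\|\sum_{j\notin J}(\delta_{ij}-\alpha)\Gamma^{1/2}S_j\Gamma^{1/2}\Big\|\prec\sqrt{nh}.$$
This bound extends to all admissible triples by approximation.

Since $\|V^\circ\|+\|U^\circ\Gamma^{-1/2}\|\le C$, replacing $\delta_{ij}$ by $\alpha$ on $I^c\times J^c$ changes $\mathcal Q$ by $O_\prec(n^{5/6})$. After this replacement, the relations $V^{\circ T}V^\circ\preceq\mathrm{Id}$ and $\alpha U^{\circ T}U^\circ=\Gamma-\eta\,\mathrm{Id}$ bound $\mathcal Q$ by
$$\sum_{i\notin I}\Big(\alpha\operatorname{tr}T_i+\sum_{j\in J}\delta_{ij}\sigma_j^2v_j^TT_iv_j\Big)+\sum_{j\notin J}\Big(\operatorname{tr}(S_j\Gamma)-\eta\operatorname{tr}S_j+\sum_{i\in I}\delta_{ij}u_i^TS_ju_i\Big).$$
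This expression equals $\mathcal D$, which proves Lemma 5. ∎
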